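\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{ques}{Question}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Separating Gaussian classes by random hyperplanes:\\ a short proof from one Beta integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\large\textbf{Abstract}
\end{center}
Papageorgiou, Nomula, Ganesh, Jaggi and Parag showed that about $L=2\log_2K+\log_2(1/\delta)$ random hyperplanes separate $K$ independent Gaussian points in $\R^d$ with probability $1-\delta$, once $d$ is a large multiple of $\log K$. We give a short proof, in which the collision probability of two points is bounded by a single moment of a Beta distribution. No concentration inequality is used. The resulting bound is explicit, holds for every $d\ge2$, and improves the relative correction term from $O(\sqrt{L/d})$ to $O(L/d)$. The matching lower bound follows from one application of the Cauchy--Schwarz inequality.

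\section{Introduction}

A group of agents can identify one of $K$ classes by each reporting a single bit, provided that no two classes produce the same bits. Papageorgiou, Nomula, Ganesh, Jaggi and Parag~\cite{PNGJP} studied this problem when the class centers are independent Gaussian points in $\R^d$ and each of the $N$ agents holds a random hyperplane. Their main result on this scheme~\cite[Theorem~1]{PNGJP} says that, for a fixed tolerance $\delta\in(0,1)$ and $d\ge C\log K$, all the centers are separated with probability at least $1-\delta$ when
\begin{equation}\label{eq:source}
N\ge L\Big(1+O\big(\sqrt{L/d}\big)\Big),
\qquad L:=2\log_2K+\log_2(1/\delta).
\end{equation}
They also showed that $L-O(1)$ hyperplanes are necessary. In this paper we give a simpler proof of~\eqref{eq:source}, which also yields a stronger statement.

\smallskip

\textbf{Worst-pair analysis.} A random hyperplane through the origin separates two vectors at angle $\theta$ with probability $\theta/\pi$. This fact is familiar from the work of Goemans and Williamson~\cite{GW} and of Charikar~\cite{Cha}. Bah, Kagy and Smith~\cite[Theorem~3.1]{BKS} combined it with a union bound to handle any point set whose smallest angle is known, and found that $L-1$ hyperplanes suffice for pairwise orthogonal points.

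The proof in~\cite{PNGJP}, which is the only earlier proof of~\eqref{eq:source} that we know, also works through the smallest angle. It splits $\delta$ in two. One half is spent on the event that all the angles are close to $\pi/2$, using sub-Gaussian concentration on the sphere and a first union bound. The other half is spent on a second union bound, conditional on that event, in which every pair is treated as the worst pair.

\smallskip

\textbf{Further connections and comments.} We average over the angle instead, which leads to the quantity $\Ex(1-\theta/\pi)^N$. The same integral arises for random polytopes in a halfsphere, where B\'ar\'any, Hug, Reitzner and Schneider~\cite[Lemma~4.1]{BHRS} found its asymptotics for fixed $d$ as $N\to\infty$. Here we need an estimate that is uniform in $d$. Ours rests on the classical fact that $(1+\cos\theta)/2$ has a Beta distribution. That fact has been used for moment bounds elsewhere, for example in~\cite{DH}, and it appears in~\cite[Appendix~A.2]{PNGJP} in the computation of an error floor under noise.

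\subsection{Outline of contributions}

Our main observation is that replacing $1-\theta/\pi$ by $(1+\cos\theta)/2$ can only increase the $N$-th moment, since both variables are symmetric about $1/2$ and the second is always at least as far from $1/2$. The Beta integral then gives
\[
\Ex\Big(1-\frac{\theta}{\pi}\Big)^N
\le \Ex\Big(\frac{1+\cos\theta}{2}\Big)^N
=\prod_{n=0}^{N-1}\frac{a+n}{2a+n},
\qquad a:=\frac{d-1}{2}.
\]
When $N\ll d$ every factor is close to $1/2$, and one union bound finishes the proof. The concentration inequality, the event controlling all the angles, the splitting of $\delta$ and the second union bound are no longer needed. The argument also reduces the correction in~\eqref{eq:source} to $4L/d$, and it covers low and intermediate dimensions with no extra work.

Section~\ref{s:noiseless} describes the algorithm, states the sufficient and the necessary condition on $N$, and proves both. No result of~\cite{PNGJP} is used.

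\section{Noiseless setting}\label{s:noiseless}

There are $K\ge2$ classes with centers $x_1,\dots,x_K\stackrel{\mathrm{iid}}{\sim}\mathcal N(0,I_d)$, where $d\ge2$, and there are $N\ge1$ agents. For a tolerance $\delta\in(0,1)$ we keep the notation
\[
L=\log_2(K^2/\delta),\qquad a=\frac{d-1}{2}\ge\frac d4 .
\]

\subsection{Algorithm}

\noindent\textbf{Random hyperplanes algorithm~\cite{PNGJP}.} Let $w_1,\dots,w_N$ be i.i.d.\ nonzero random vectors in $\R^d$, spherically symmetric and independent of the centers. Agent $i$ holds the hyperplane $w_i^\perp$, and class $k$ receives the codeword
\[
C_k=\big(\sign(w_1^\top x_k),\dots,\sign(w_N^\top x_k)\big),
\]
which lies in $\{\pm1\}^N$ almost surely. Let $E$ be the event that $C_j=C_k$ for some $j\ne k$.

\begin{ques}
For which $N$ is $\Pr(E)\le\delta$?
\end{ques}

\subsection{Theoretical results}

\begin{theorem}\label{thm:suff}
For all $K\ge2$, $d\ge2$ and $N\ge1$,
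\begin{equation}\label{eq:main}
\Pr(E)\le\binom K2\,2^{-a\ln(1+N/a)} .
\end{equation}
Consequently, for every $\delta\in(0,1)$, we have $\Pr(E)\le\delta$ whenever
\begin{equation}\label{eq:alld}
N\ge a\big(e^{L/a}-1\big).
\end{equation}
In particular, if $d\ge4L$, it is sufficient that
\begin{equation}\label{eq:highd}
N\ge L\Big(1+\frac{4L}{d}\Big).
\end{equation}
\end{theorem}

\noindent\emph{Remark 1.} This contains~\cite[Theorem~1]{PNGJP}. Given $\delta$, take $C=8+4\log_2(1/\delta)$. Then $d\ge C\log_2K$ implies $d\ge4L$, and hence $4L/d\le2\sqrt{L/d}$. So~\eqref{eq:source} holds, with implied constant~$2$.

One may also prescribe any $C>0$ in advance. If $d\ge C\log_2K$, then $L/a$ is bounded in terms of $C$ and $\delta$, so the right side of~\eqref{eq:alld} is $L(1+O_{C,\delta}(L/d))$, and~\eqref{eq:source} follows again. In particular, $O(\log K)$ hyperplanes suffice throughout the intermediate regime $d=\Theta(\log K)$, for which~\cite{PNGJP} appeals to the extreme-angle asymptotics of~\cite{CFJ}. For fixed $d$, the bound~\eqref{eq:alld} is polynomial in $K$.

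\medskip

\noindent\emph{Remark 2.} The proof in~\cite{PNGJP} holds $\delta$ fixed. Under the hypothesis $d\ge C\log K$, some constant in~\eqref{eq:source} must indeed depend on $\delta$. To see this, fix $K$ and $d$. The angle between $x_1$ and $x_2$ is at most $\pi/(2N)$ with probability at least $c_dN^{1-d}$, where $c_d>0$, and in that case $C_1=C_2$ with probability at least $1/2$. So $N$ must grow as a power of $1/\delta$. Theorem~\ref{thm:suff} has no hidden constants and allows $\delta$ to vary with $K$ and $d$.

\begin{theorem}\label{thm:nec}
If $\Pr(E)\le\delta$, then
\[
N\ge L-2+\log_2(1-\delta).
\]
\end{theorem}

\noindent\emph{Remark 3.} For $\delta\le3/4$ this gives the bound $N\ge L-4$ of~\cite[Theorem~2]{PNGJP}. There it is derived from the fact that uniform birthdays minimize the chance of a coincidence, which gives a better constant when $\delta$ is close to $1$. The proof below does not need that fact.

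\begin{corollary}\label{cor:window}
If $\delta\le1/2$ and $d\ge L^2+1$, then the least $N$ for which $\Pr(E)\le\delta$ lies between $L-3$ and $\lceil L\rceil$.
\end{corollary}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $\theta\in[0,\pi]$ be the angle between $x_1$ and $x_2$. Their directions are independent and uniform, so by spherical coordinates $\theta$ has density proportional to $\sin^{d-2}\theta$. Each hyperplane meets the plane spanned by $x_1,x_2$ in a uniformly random line through the origin. Given $x_1$ and $x_2$, the hyperplanes therefore fail to separate them independently, each with probability $1-\theta/\pi=(1+S)/2$, where $S:=1-2\theta/\pi$.

Both $S$ and $\cos\theta=\sin(\pi S/2)$ change sign under the symmetry $\theta\mapsto\pi-\theta$, so their odd moments vanish. Also $|S|\le|\cos\theta|$, because the sine is concave on $[0,\pi/2]$. Comparing binomial expansions term by term gives
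\[
\Pr(C_1=C_2)=\Ex\Big(\frac{1+S}{2}\Big)^N\le\Ex B^N,
\qquad B:=\frac{1+\cos\theta}{2}.
\]
Since $\sin^2\theta=4B(1-B)$ and $|dB/d\theta|=\frac12\sin\theta$, the density of $B$ is proportional to $(b(1-b))^{a-1}$ on $(0,1)$. Euler's integral $\int_0^1b^{p-1}(1-b)^{q-1}\,db=\Gamma(p)\Gamma(q)/\Gamma(p+q)$ now yields
\[
\Ex B^N=\prod_{n=0}^{N-1}\frac{a+n}{2a+n}
=\prod_{n=0}^{N-1}\Big(1+\frac{a}{a+n}\Big)^{-1}
\le 2^{-\sum_{n=0}^{N-1}a/(a+n)}
\le 2^{-a\ln(1+N/a)} ,
\]
where we used $1+t\ge2^t$ on $[0,1]$ and bounded the sum below by $\int_0^N\frac{a\,du}{a+u}$. A union bound over the pairs of classes proves~\eqref{eq:main}.

Condition~\eqref{eq:alld} says that $a\ln(1+N/a)\ge L$, and so gives $\Pr(E)\le K^2\,2^{-L}=\delta$. Finally, if $d\ge4L$, then $L/a\le4L/d\le1$, and~\eqref{eq:highd} implies~\eqref{eq:alld} because $e^t-1\le t+t^2$ on $[0,1]$.
\end{proof}

For the necessary condition we use the standard Cauchy--Schwarz bound on the probability that two i.i.d.\ samples coincide. It allows us to compare having exactly one collision with having none.

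\begin{proof}[Proof of Theorem~\ref{thm:nec}]
For $j<k$, let $E_{jk}$ be the event that $C_j=C_k$ and no other pair of codewords coincides. Let $\mathcal F$ be the $\sigma$-field generated by the hyperplanes and the other $K-2$ centers. Given $\mathcal F$, the codewords $C_j$ and $C_k$ are i.i.d., with some law $P$ on $\{\pm1\}^N$. If the other $K-2$ codewords are distinct, let $R$ be the set of words that they leave unused. Then
\[
\Pr(E^c\mid\mathcal F)\le\Big(\sum_{s\in R}P(s)\Big)^2
\le2^N\sum_{s\in R}P(s)^2=2^N\Pr(E_{jk}\mid\mathcal F).
\]
If they are not distinct, both conditional probabilities vanish. Hence $\Pr(E^c)\le2^N\Pr(E_{jk})$. The events $E_{jk}$ are disjoint and contained in $E$, so summing over pairs gives
\[
\frac{K^2}{4}(1-\delta)\le\binom K2\Pr(E^c)\le2^N\Pr(E)\le2^N\delta .
\]
Taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
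The lower bound follows from Theorem~\ref{thm:nec}. If $N\ge L$, then $\ln(1+t)\ge t-t^2/2$ gives
\[
a\ln(1+N/a)\ge L-\frac{L^2}{d-1}\ge L-1,
\]
and so $\Pr(E)\le\frac{K^2}{2}\,2^{1-L}=\delta$ by~\eqref{eq:main}.
\end{proof}

\section{Concluding remarks}

The number of random hyperplanes needed to separate Gaussian class centers can be bounded from the law of a single angle. Controlling all the angles at once charges every pair with the largest deviation from $\pi/2$, which is bounded at the scale $\sqrt{L/d}$. Averaging lets deviations of opposite sign cancel, and this is why the shorter proof also gives the smaller correction $L/d$.

We have not treated the random subsets scheme or the noisy observations of~\cite{PNGJP}. Under noise, their Chernoff bound for Hamming decoding is an average over three dependent angles. It would be interesting to know whether a similar moment comparison makes that bound explicit in every dimension.

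\end{document}
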